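# Estimating the number of principal components of an arbitrary angular measure in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a spiked covariance model for multivariate extremes, the number $p^*$ of significant principal components is the number of spikes in the covariance matrix of the angular measure. Suppose that the dimension $d_n$ and the number $k_n$ of extreme observations satisfy $d_n/k_n\to c\in(0,\infty)$. Consistent estimators of $p^*$ are known for the directional model, whose empirical eigenvalues follow the Marčenko–Pastur law. For asymptotically independent or localized extremes, however, the largest empirical eigenvalue can diverge whether or not there is a spike.

We construct an estimator that needs no model for the angular measure. Apart from conditions on covariances, we assume only that the $p^*$ squared principal component scores are uniformly integrable. The estimator is consistent once the smallest spike, relative to the noise level, exceeds an explicit constant
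$$1+\vartheta(c)\le 1+\sqrt c+\min\Big\{\frac1{16},\frac1{12\sqrt c}\Big\}.$$
No estimator is consistent below $1+\sqrt c$, and without uniform integrability no fixed spike size suffices. The Baik–Ben Arous–Péché threshold is therefore distribution-free up to an additive $1/16$.

## 1. Introduction

Extreme events are scarce, and environmental or financial data often contain no more extreme observations than variables. Dimension reduction is then unavoidable; see Engelke and Ivanovs (2021) and Cooley, Sabourin and Wixson (2026) for surveys. The usual framework is regular variation. A random vector $X\in\mathbb R^d$ is *regularly varying* if, given $\|X\|>t$, the pair $(\|X\|/t,\,X/\|X\|)$ converges in distribution as $t\to\infty$ to a Pareto variable and an independent unit vector $\Theta$. The law of $\Theta$ is the *angular measure*. Principal component analysis (PCA) for extremes works with its second moments (Cooley and Thibaud, 2019; Drees and Sabourin, 2021), and the first decision is how many components to keep.

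Butsch and Fasen-Hartmann (2025) turned this decision into an estimation problem by imposing the structure of Johnstone (2001) on $\Sigma=\operatorname{Cov}(\Theta)$.

**Spiked Covariance Model.** *The matrix $\Sigma$ has eigenvalues*
$$\lambda_1\ge\dots\ge\lambda_{p^*}>\lambda_{p^*+1}=\dots=\lambda_{d-1}=:\lambda\ge\lambda_d. \tag{1.1}$$

For $d_n/k_n\to c$, they give conditions under which Akaike and Bayesian information criteria (AIC and BIC) estimate $p^*$ consistently. Their high-dimensional theory concerns the *directional model*, where the angle is a normalized linear image of a vector with i.i.d. entries and is independent of the radius. They ask what can be done outside this model. Subsequent work treats other structures, such as extremal directions (Butsch and Fasen-Hartmann, 2026) and latent linear factors (Boulin and Bücher, 2026).

Leaving the directional model changes the problem. In that model every extreme event is spread over the coordinates, whereas a storm may hit only a few of many stations. For such angular measures (1.1) can hold exactly while the top of the empirical spectrum is produced by stations that happened to be hit repeatedly (Example 2.2). It is then unclear whether bounded spikes can be counted at all.

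We show that they can, at almost no cost in signal strength. For Gaussian data the critical value of $\lambda_{p^*}/\lambda$ is the threshold $1+\sqrt c$ of Baik, Ben Arous and Péché (2005). Our main result, Theorem 3.2, gives one estimator that is consistent above $1+\vartheta(c)\le1+\sqrt c+1/16$. It allows any dependence between the coordinates and any tails in the noise directions. Theorem 4.1 shows that the threshold cannot be lowered below $1+\sqrt c$ and that our tail condition on the spike directions cannot be dropped. We do not determine the exact critical value within the remaining window, and our estimator is not computationally efficient.

The standard general tools do not reach this regime.

- Concentration inequalities and guarantees for Oja's algorithm under a norm bound lose a factor $\log d$ in the sample size (Rudelson, 1999; Jain et al., 2016).
- The sharp bounds of Chafaï and Tikhomirov (2018) on extreme eigenvalues need concentration of quadratic forms.
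- Robust covariance estimators attain the order $\sqrt{d/k}$, with a non-sharp constant, under a fourth moment bound in every direction (Oliveira and Rico, 2024).

The last two assumptions fail for localized extremes. The closest result in spirit is that of Ding, Hopkins and Steurer (2020). They reach the Gaussian threshold in a spiked Wigner model with independent heavy-tailed entries, using self-avoiding walks as in Hopkins and Steurer (2017). The analogue here would sum products of $\ell$ distinct centered rank-one matrices. Without independent coordinates these matrices may commute, and the $\ell!$ orderings of a product then inflate its variance by a factor $\ell!$.

Our remedy combines the leave-one-out structure of self-avoiding walks with the contracting steps of Kaczmarz (1937) and Oja (1982). The resulting iteration satisfies an energy inequality in which no fourth moment appears (Lemma A.1).

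**Structure of the paper.** Section 2 introduces the model and the iteration and describes the asymptotic behavior of the iteration. Section 3 defines the estimator and states its consistency. Section 4 gives lower bounds and a comparison with the AIC, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $I_d$ for the identity, and $[N]=\{1,\dots,N\}$. For a random $d\times q$ matrix $Z$ we put
$$|Z|^2=\mathbb E\|Z\|_F^2/q.$$
Only $q=1$ and $q=d$ occur. Limits refer to $n\to\infty$, and the index $n$ is usually suppressed.

## 2. Asymptotic behavior of a leave-one-out iteration

### 2.1. The general model

Let $\Theta_t$ have the law of $X/\|X\|$ given $\|X\|>t$. Call a sequence $(t_n)$ *admissible* if $n\mathbb P(\|X\|>t_n)/k_n\to1$.

**Model G.**

- **(G1)** For each $n$, the vectors $X,X_1,\dots,X_n\in\mathbb R^{d_n}$ are i.i.d. and regularly varying, and $\|X\|$ has a continuous distribution. Moreover, $k_n\to\infty$, $k_n/n\to0$ and $d_n/k_n\to c\in(0,\infty)$.
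- **(G2)** The matrix $\Sigma$ satisfies (1.1) with a fixed $p^*\ge0$. We have $\liminf d\lambda>0$ and $\lambda_j/\lambda\to\xi_j\in[1,\infty)$ for $j\le p^*$. The columns of $V=(v_1,\dots,v_{p^*})$ are corresponding orthonormal eigenvectors.
- **(G3)** For every admissible sequence, $\|\operatorname{Cov}(\Theta_{t_n})-\Sigma\|=o(\lambda/\log d)$.
- **(G4)** For every admissible sequence and every $j\le p^*$, the variables $\langle v_j,\Theta_{t_n}-\mathbb E\Theta_{t_n}\rangle^2/\lambda$, $n\in\mathbb N$, are uniformly integrable.

**Remark 2.1.**

(a) Since $\operatorname{tr}\Sigma=1-\|\mathbb E\Theta\|^2$, the condition on $d\lambda$ says only that the angular measure does not collapse to a point.

(b) Assumption (G3) is a bias condition. Some such condition is needed because regular variation gives no uniformity in $n$. It holds trivially if radius and angle are independent.

(c) Assumption (G4) concerns $p^*$ real variables, and bounded moments of order $2+\varepsilon$ of the standardized scores suffice. In all other directions only the covariance is restricted.

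**Example 2.2.** Let $X=\rho\,\Theta$, where $\rho$ is a Fréchet variable independent of $\Theta$.

(a) *Directional model.* Let $\Theta=\Gamma^{1/2}\zeta/\|\Gamma^{1/2}\zeta\|$, where $\zeta$ has i.i.d. symmetric entries with a fixed law of variance one. Let $\Gamma=\operatorname{diag}(\Gamma_n,I_{d-p^*})$, where $\Gamma_n$ converges to a matrix with eigenvalues $\xi_j>1$.

By symmetry, $\Sigma$ is block diagonal with a scalar lower block. If $U$ denotes the first $p^*$ coordinates of $\Gamma^{1/2}\zeta$, then
$$\frac{d\,\|U\|^2}{\|\Gamma^{1/2}\zeta\|^2}\le 2\|U\|^2+d\,\mathbf 1\Big\{\sum_{l>p^*}\zeta_l^2<d/2\Big\}.$$
The last event has exponentially small probability, so the left side is uniformly integrable. The law of large numbers now gives (G2) and (G4). No fourth moment is needed.

(b) *Localized events.* Divide $d$ stations into two regions of equal size and fix $b\in\mathbb N$. An event picks a region uniformly, then a uniform set $A$ of $b$ stations in that region, and $\Theta=b^{-1/2}\sum_{j\in A}e_j$. The eigenvalues of $\Sigma$ are

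- $b/d$ for the contrast between the regions,
- $0$ for the constant vector,
- $\lambda=d^{-1}\big(1-\frac{b-1}{d/2-1}\big)$ otherwise.

The standardized score of the contrast is bounded. Hence Model G holds with $p^*=1$ and $\xi_1=b$ if $b\ge2$. It holds with $p^*=0$ if $b=1$, which is asymptotic independence.

In both cases, the largest number of hits at one station among $k$ events tends to infinity in probability. So does the largest diagonal entry of the empirical covariance matrix divided by $\lambda$, and hence its largest eigenvalue divided by $\lambda$.

### 2.2. The threshold and the weights

For $\theta>0$ put
$$h(\theta)=1+\int_0^1\frac{s(1-s)}{(\theta+s)^2}\,ds=(1+2\theta)\log\Big(1+\frac1\theta\Big)-1 .$$
The function $h$ decreases to $1$, so there is a unique $\vartheta(c)>0$ with
$$\vartheta(c)^2=c\,h(\vartheta(c)). \tag{2.1}$$
The function $\vartheta$ is continuous and increasing.

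Given $T>0$, let $\theta_0=\vartheta(1/T)$. Let $s:[0,T]\to[0,1]$ be the inverse of
$$s\mapsto\theta_0^{-2}\int_0^s\Big(1+\frac{u(1-u)}{(\theta_0+u)^2}\Big)du .$$
The *weights for the horizon $T$* are
$$\beta(t)=\frac{\theta_0(\theta_0+s(t))}{\theta_0^2+(2\theta_0+1)s(t)}\in(0,1],\qquad \gamma(t)=\theta_0\exp\int_t^T\big(\theta_0\beta(1-\beta)-\beta^2\big). \tag{2.2}$$
They depend smoothly on $(t,T)$.

**Lemma 2.3.**

(a) *For every $c>0$,*
$$\sqrt c<\vartheta(c)\le\sqrt c+\min\Big\{\frac1{16},\frac1{12\sqrt c}\Big\}.$$

(b) *The weights satisfy*
$$\int_0^T\beta(2-\beta)\gamma^2\,e^{\int_t^T\beta^2}dt=1,$$
*and for $\theta\ge\theta_0$,*
$$m(\theta):=\theta\int_0^T\beta(2-\beta)\gamma\,e^{\theta\int_t^T\beta(1-\beta)}dt\ \ge\ \theta/\theta_0 .$$

The two integrals will be the factors by which one pass through the data multiplies the noise energy and the signal.

### 2.3. The iteration

The iteration is applied to centered and rescaled angles. We use only the following properties of them.

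**Model U.** For each $n$, the vectors $x,x_1,\dots,x_N\in\mathbb R^d$ are i.i.d. with $\|x\|\le1$, and $d\to\infty$. There is a sequence $D\to\infty$ with $N/D\to T\in(0,\infty)$ such that
$$S:=D\,\mathbb E[xx^\top]=I_d+A_1+A_2,\qquad \|A_1\|_F=O(1),\quad\|A_2\|\to0.$$
A *spike of height $\theta$* is a sequence of deterministic unit vectors $v$ such that $\|(S-I_d)v-\theta v\|\to0$ and $D\langle x,v\rangle^2$ is uniformly integrable.

Put $W_i=x_ix_i^\top-I_d/D$. Let $\beta_i=\beta(i/D)$ and $\gamma_i=\gamma(i/D)$, using the weights for the horizon $N/D$. A *family* $F=(F^I)_{I\subseteq[N]}$ is a collection of $d\times q$ matrices in which $F^I$ is a function of $(x_i)_{i\in I}$.

**Definition 2.4.** For a family $F$, set $Z_0^I=0$ and, for $i=1,\dots,N$,
$$\begin{aligned}Z_i^I&=Z_{i-1}^I+\mathbf 1\{i\in I\}\,\beta_iW_i\big(Y_i^I-Z_{i-1}^I\big),\\ Y_i^I&=(2-\beta_i)\big(\gamma_iF^{I\setminus\{i\}}+Z_{i-1}^{I\setminus\{i\}}\big).\end{aligned} \tag{2.3}$$
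The *sweep* of $F$ is the family $\mathcal TF=(Z_N^I)_{I\subseteq[N]}$. Regarding $I_d$ as a constant family, define
$$R_\ell=(\mathcal T^\ell I_d)^{[N]}.$$

**Remark 2.5.** The bracket multiplied by $W_i$ in (2.3) equals
$$(2-\beta_i)\gamma_iF^{I\setminus\{i\}}+(1-\beta_i)Z_{i-1}^{I\setminus\{i\}}-\big(Z_{i-1}^I-Z_{i-1}^{I\setminus\{i\}}\big).$$
The first two terms do not depend on $x_i$ and give a step of a self-avoiding walk. The last term damps, in the direction $x_i$, the part of the state that already depends on $x_i$. This prevents nearly parallel observations from reinforcing each other.

To state the result, fix a spike $v$. For a random vector $G$ depending on $x_1,\dots,x_N$, write $\overline G=\mathbb E\langle v,G\rangle$. We call a sequence $G$ *diffuse* if $|G|=O(1)$ and
$$\lim_{L\to\infty}\limsup_{n\to\infty}\mathbb E\big[D\langle x,G\rangle^2\mathbf 1\{D\langle x,G\rangle^2>L\}\big]=0,\qquad \sup_{\|u\|=1}\mathbb E\langle u,G-\overline Gv\rangle^2\to0. \tag{2.4}$$

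**Theorem 2.6.** *Let Model U hold.*

(a) *For every fixed $\ell$, we have $\limsup\mathbb E\|R_\ell\|_F^2/d\le1$.*

(b) *Let $v$ be a spike of height $\theta>\vartheta(1/T)$, let $m=m(\theta)>1$, and put $G_\ell=m^{-\ell}R_\ell v$. For every fixed $\ell$, the sequence $G_\ell$ is diffuse, $\overline{G_\ell}\to1$, and*
$$\limsup|G_{\ell+1}-G_\ell|\le Cm^{-\ell},$$
*where $C$ does not depend on $\ell$.*

Thus $R_\ell$ amplifies the spike exponentially while its mean squared singular value stays bounded.

## 3. A criterion for the number of principal components

Let $\Theta_1,\dots,\Theta_k$ be the angles of the $k$ observations with the largest norms, listed in their order of appearance. For integers $4\le r,\ell\le\log d$, put $M=\lfloor k/r\rfloor$. Split the angles into consecutive groups of sizes $M$, $N=k-3M$ and $2M$.

1. *Standardization.* Let $\widehat\mu$ be the mean of the first group and let $\widehat\sigma^2=1-\|\widehat\mu\|^2$. Discard $r$ if $\widehat\sigma=0$.

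2. *Training.* For the angles in the second group, put
$$\widetilde x_i=\frac{\Theta_i-\widehat\mu}{\widehat\sigma\sqrt{1+1/r}},\qquad x_i=\widetilde x_i\,\mathbf 1\{\|\widetilde x_i\|\le1\}.$$
Compute $R_\ell$ from these $N$ vectors with $D=(1+1/r)d$. Let $\widehat U_{r,\ell}$ be the span of its $d_{r,\ell}=\min\{d,\lfloor M/\ell^3\rfloor\}$ leading left singular vectors.

3. *Validation.* Arrange the third group in $M$ pairs. Let $y_1,\dots,y_M$ be the differences within the pairs, multiplied by $\sqrt{d/(2\widehat\sigma^2)}$. Put
$$\widehat Q_{r,\ell}(u)=\frac1M\sum_{i=1}^M\min\{\langle y_i,u\rangle^2,\ell\}.$$

The truncation in the last step is a standard device of robust covariance estimation; see Catoni (2016).

**Definition 3.1.** The *truncated variance criterion* is
$$\operatorname{TVC}(p)=\max_{r,\ell}\ \max_{\substack{E\subseteq\widehat U_{r,\ell}\\ \dim E=p}}\ \min_{\substack{u\in E\\ \|u\|=1}}\Big(\widehat Q_{r,\ell}(u)-1-\frac8\ell\Big),\qquad p\ge1,$$
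with $\max\emptyset=-\infty$. The estimator $\widehat p_n$ is the largest $p$ with $\operatorname{TVC}(p)>0$, and it is $0$ if there is no such $p$. If $\widehat p_n\geq1$, let $\widehat E_n$ be a subspace attaining $\operatorname{TVC}(\widehat p_n)$.

**Theorem 3.2.** *Let Model G hold, and let $p^\circ$ be the number of $j\le p^*$ with $\xi_j>1+\vartheta(c)$.*

(a) *We have $\mathbb P(p^\circ\le\widehat p_n\le p^*)\to1$.*

(b) *In particular, if $p^*=0$ or*
$$\xi_{p^*}>1+\vartheta(c), \tag{3.1}$$
*then $\mathbb P(\widehat p_n=p^*)\to1$.*

(c) *If $p^*\ge1$ and (3.1) holds, then $\min\{\|V^\top u\|:u\in\widehat E_n,\ \|u\|=1\}$ is bounded away from zero in probability.*

**Remark 3.3.**

(a) Once $k_n$ is chosen, the estimator has no tuning parameter. Neither the estimator nor the threshold (3.1) depends on the modulus of uniform integrability in (G4).

(b) Part (c) says that every selected direction is correlated with the true principal subspace.

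(c) The proof works with i.i.d. angles. The theorem therefore also applies to $k$ independent observations from any distribution on the sphere satisfying (G2) and (G4).

## 4. Lower bounds and comparison with the AIC

The next theorem allows estimators that use all $n$ observations. Part (a) is a transfer of the contiguity theorem of Onatski, Moreira and Hallin (2013) to our setting.

**Theorem 4.1.** *Fix sequences $k_n$ and $d_n$ as in (G1), and let $\xi>1$. Consider the instances of Model G in which either $p^*=0$, or $p^*=1$ and $\xi_1=\xi$.*

(a) *If $\xi<1+\sqrt c$, no estimator of $p^*$ is consistent in all these instances.*

(b) *If (G4) is omitted from the model, the same conclusion holds for every $\xi$.*

Let $\xi_{\rm crit}(c)$ be the infimum of those $\xi$ for which one estimator is consistent in all instances of Model G with $p^*=0$ or $\xi_{p^*}\ge\xi$. Theorems 3.2 and 4.1 and Lemma 2.3 give the following.

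**Corollary 4.2.** *For every $c\in(0,\infty)$,*
$$1+\sqrt c\ \le\ \xi_{\rm crit}(c)\ \le\ 1+\sqrt c+\min\Big\{\frac1{16},\frac1{12\sqrt c}\Big\}.$$

Table 4.1 compares our threshold with the smallest spike allowed by the gap conditions for the AIC in Butsch and Fasen-Hartmann (2025), at the values of $c$ used in their simulations. They show that the BIC is inconsistent for bounded spikes.

| $c$ | 0.25 | 0.5 | 0.75 | 1.5 | 2 | 3 |
|---|---|---|---|---|---|---|
| Lower bound $1+\sqrt c$ | 1.50 | 1.71 | 1.87 | 2.22 | 2.41 | 2.73 |
| TVC in Model G: $1+\vartheta(c)$ | 1.54 | 1.75 | 1.90 | 2.26 | 2.45 | 2.76 |
| AIC in the directional model | 1.79 | 2.24 | 2.64 | 3.27 | 3.49 | 3.86 |

*Table 4.1. Thresholds for $\xi_{p^*}$, rounded to two decimals.*

At these ratios the TVC needs a smaller spike in the general model than the AIC needs in the directional model. If the directional model with finite fourth moments is known to hold, the eigenvalue limits in that paper show that spikes separate from the bulk down to $1+\sqrt c$.

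## 5. Conclusion

Consistent estimation of the number of principal components of high-dimensional extremes requires neither a model for the angular measure nor the Marčenko–Pastur law. A spiked covariance matrix and uniformly integrable squared scores suffice. Compared with Gaussian data, the required spike size increases by at most $1/16$. This difference vanishes as $c\to\infty$, that is, when extremes are few relative to the dimension.

We do not know whether $\xi_{\rm crit}(c)=1+\sqrt c$. In relative terms our bound is weakest as $c\to0$, where $\vartheta(c)/\sqrt c$ grows like the square root of a logarithm. The recursion over subsets and the search over subspaces are not computationally efficient, and a polynomial-time version would be valuable. Diverging spikes, a non-constant bulk of eigenvalues and rank-transformed margins are not covered.

## Appendix A. Proofs of Section 2

**Proof of Lemma 2.3.** (a) Let $\theta=\vartheta(c)$, so that $\sqrt c=\theta h(\theta)^{-1/2}$. Then
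$$0<\theta-\sqrt c\le\theta\,(h(\theta)-1)/2.$$
The inequalities $(\theta+s)^2\ge4\theta s$ and $(\theta+s)^2\ge\theta^2$ give $h(\theta)-1\le\min\{1/(8\theta),1/(6\theta^2)\}$. The claim follows.

(b) By the definitions of $s$ and $\beta$,
$$s'=\frac{\theta_0^2(\theta_0+s)^2}{\theta_0^2+(2\theta_0+1)s}=\theta_0^2\beta(2-\beta)+\big(2\theta_0\beta(1-\beta)-\beta^2\big)s .$$
Variation of constants yields
$$1=s(T)=\theta_0^2\int_0^T\beta(2-\beta)\,e^{\int_t^T(2\theta_0\beta(1-\beta)-\beta^2)}dt .$$
By (2.2), both the first integral in (b) and $m(\theta_0)$ equal this expression. Finally, $m(\theta)/\theta$ is nondecreasing. ∎

For the rest of this appendix Model U holds. Constants $C$ do not depend on $n$, on indices in $[N]$, or on subsets of $[N]$. We repeatedly use the discrete Gronwall inequality: if $a_0=0$ and $a_i\le(1+C/D)a_{i-1}+b_i$ with $b_i\ge0$, then $\max_{i\le N}a_i\le C'\sum_ib_i$.

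### A.1. The energy inequality

**Lemma A.1.** *Let $\beta\in(0,1]$ and $W=xx^\top-I_d/D$. Let $Y$ and $Z$ be square integrable random $d\times q$ matrices, where $Y$ is independent of $x$ and $Z$ is arbitrary. Then $Z'=Z+\beta W(Y-Z)$ satisfies*
$$|Z'|^2\le|Z|^2+\frac1D\Big[\beta(2-\beta)\Big|\frac{Y}{2-\beta}-Z\Big|^2+\beta^2|Z|^2+|Y|\,|(S-I_d)Y|\Big]+\frac{|Y-Z|^2}{D^2}. \tag{A.1}$$
*In particular,*
$$|Z'|^2\le|Z|^2+\frac CD\big(|Z|^2+|Y|^2\big). \tag{A.2}$$

*Proof.* Put $y=Y^\top x$, $z=Z^\top x$ and $Z^\circ=Z+\beta xx^\top(Y-Z)$. Since $\|x\|\le1$,
$$\begin{aligned}\|Z^\circ\|_F^2-\|Z\|_F^2&\le2\beta\langle z,y-z\rangle+\beta^2\|y-z\|^2\\&=\frac\beta{2-\beta}\|y\|^2-\beta(2-\beta)\Big\|z-\frac{1-\beta}{2-\beta}\,y\Big\|^2\ \le\ \frac\beta{2-\beta}\|y\|^2 .\end{aligned}$$
Moreover, $Z'=Z^\circ-\frac\beta D(Y-Z)$, and in the Frobenius inner product
$$\langle Z^\circ,Y-Z\rangle=\langle Z,Y-Z\rangle+\beta\|y-z\|^2\ge\langle Z,Y-Z\rangle.$$
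Hence
$$\|Z'\|_F^2\le\|Z\|_F^2+\frac\beta{2-\beta}\|y\|^2-\frac{2\beta}D\langle Z,Y-Z\rangle+\frac{\|Y-Z\|_F^2}{D^2}.$$
By independence, $\mathbb E\|y\|^2=\mathbb E\langle Y,SY\rangle/D$. Take expectations and use the identity
$$\frac\beta{2-\beta}\|Y\|_F^2-2\beta\langle Z,Y-Z\rangle=\beta(2-\beta)\Big\|\frac Y{2-\beta}-Z\Big\|_F^2+\beta^2\|Z\|_F^2$$
to obtain (A.1). Inequality (A.2) follows because $\|S\|=O(1)$. ∎

### A.2. Regularity and block approximation

Call a family $F$ *regular* if, for all $I,K\subseteq[N]$,
$$|F^I|\le C,\qquad|F^I-F^{I\setminus K}|^2\le C\,\#K/D .$$

**Lemma A.2.** *If $F$ is regular, then the families $Z_i$ in (2.3) are regular, uniformly in $i$.*

*Proof.* By induction, $Z_i^I$ depends only on $(x_j)_{j\in I}$. Thus $Y_i^I$ is independent of $x_i$. Inequality (A.2) and Gronwall's inequality, applied to $\max_I|Z_i^I|^2$, give $|Z_i^I|\le C$.

Fix $K$, and put $\Delta_i^I=Z_i^I-Z_i^{I\setminus K}$ and $a_i=\max_I|\Delta_i^I|^2$. If $i\notin I$, then $\Delta_i^I=\Delta_{i-1}^I$. If $i\in I$, then
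$$\Delta_i^I=\Delta_{i-1}^I+\beta_iW_i(Y-\Delta_{i-1}^I),\qquad Y=\begin{cases}Y_i^I-Y_i^{I\setminus K},&i\notin K,\\ Y_i^I-Z_{i-1}^{I\setminus K},&i\in K.\end{cases}$$
In both cases $Y$ is independent of $x_i$. In the first case $|Y|^2\le C(\#K/D+a_{i-1})$, and in the second $|Y|^2\le C$. By (A.2),
$$a_i\le\Big(1+\frac CD\Big)a_{i-1}+\frac{C\,\#K}{D^2}+\frac CD\mathbf 1\{i\in K\}.$$
Hence $a_i\le C\,\#K/D$. ∎

Fix $\varepsilon>0$ and split $[N]$ into a bounded number of intervals with at most $\varepsilon D$ elements each. Let $J(i)$ be the interval containing $i$. Define $\widetilde Z_i^I$ and $\widetilde Y_i^I$ by (2.3), with $I\setminus\{i\}$ replaced by $I\setminus J(i)$.

A *block matrix* of an interval $J$ is a matrix of the form
$$B[a]=\sum_{i\in J\cap I}a_i\beta_iO_iW_i,\qquad O_i=\prod_{j\in J\cap I,\ j>i}(I_d-\beta_jW_j).$$
Here $I\subseteq[N]$, larger indices stand to the left in the product, and $(a_i)$ is one of the sequences $1$, $2-\beta_i$ and $(2-\beta_i)\gamma_i$.

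**Lemma A.3.** *Let $F$ be regular.*

(a) *We have $|Z_i^I-\widetilde Z_i^I|^2\le C\varepsilon$, where $C$ does not depend on $\varepsilon$ or on the partition.*

(b) *Every block matrix satisfies $\|B\|\le C$ almost surely.*

(c) *If $i$ is the right endpoint of an interval, then $\widetilde Z_i^I$ is a sum of a bounded number of terms*
$$\pm B_w\cdots B_2B_1F^{I'}. \tag{A.3}$$
*Here $w\ge1$, the $B_j$ are block matrices of distinct intervals, and $I'$ does not meet the interval of $B_1$.*

*Proof.* (a) The difference $Z-\widetilde Z$ follows the recursion of Lemma A.1 with $Y=Y_i^I-\widetilde Y_i^I$, which is independent of $x_i$. By the regularity of $F$ and Lemma A.2,
$$|Y|^2\le C\varepsilon+C\max_{I'}|Z_{i-1}^{I'}-\widetilde Z_{i-1}^{I'}|^2 .$$
Apply (A.2) and Gronwall's inequality.

(b) We have $\|I_d-\beta_jW_j\|\le1+1/D$, so $\|O_i\|\le e^{N/D}$. Also $B[a]=\sum_{i\in J}a_i(O_i-O_{i-1})$. The sequence $(a_i)$ is bounded and has bounded total variation, so summation by parts gives the claim.

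(c) Let $J=\{l+1,\dots,u\}$. The matrix $\widetilde Z_i^{I\setminus J}$ is constant for $l\le i\le u$. Solving the linear recursion on $J$ gives
$$\widetilde Z_u^I=\widetilde Z_l^I-B[1]\,\widetilde Z_l^I+B[2-\beta]\,\widetilde Z_l^{I\setminus J}+B[(2-\beta)\gamma]\,F^{I\setminus J}.$$
The claim follows by induction over the intervals. ∎

### A.3. The signal

Fix a spike $v$ of height $\theta$. We use three facts about diffuse sequences.

First, they are closed under linear combinations with bounded deterministic coefficients.

Second, they are *closed under approximation*: $G$ is diffuse if $\limsup|G-G'|$ can be made arbitrarily small with diffuse $G'$. This follows from (2.4) and the bound $D\,\mathbb E\langle x,G-G'\rangle^2\le\|S\|\,|G-G'|^2$.

Third, let $A$ be deterministic and the sum of a matrix with bounded Frobenius norm and a matrix with vanishing spectral norm. The singular value decomposition of the first summand and (2.4) give, for diffuse $G$,
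$$|A(G-\overline Gv)|\to0.\quad\text{In particular,}\quad|(S-I_d)G-\theta\overline Gv|\to0. \tag{A.4}$$

**Lemma A.4.** *Let $B$ be a block matrix of $J$, and let $g$ be the scalar obtained from it by replacing every $W_i$ by $\theta/D$. Let the matrix $\Phi$ and the vector $G$ be functions of $(x_i)_{i\notin J}$, with $\|\Phi\|\le C$ almost surely. If $G$ and $\Phi v$ are diffuse, then $\Phi BG$ is diffuse and*
$$\overline{\Phi BG}=g\,\overline{\Phi v}\;\overline G+o(1).$$

*Proof.* All indices below run over $J\cap I$. Write $\dot W_i=W_i-\mathbb EW_i$. By (A.4) and the definition of a spike, uniformly in $i$ and in the norm $|\cdot|$,
$$W_iG=\dot W_iG+\frac\theta D\overline Gv+o(1/D),\qquad W_iv=\dot W_iv+\frac\theta Dv+o(1/D).$$
Telescoping the product $O_i$ gives
$$O_iv=\prod_{j>i}\Big(1-\frac{\beta_j\theta}D\Big)v-\sum_{j>i}\beta_j\prod_{i<j'<j}\Big(1-\frac{\beta_{j'}\theta}D\Big)\,O_j\Big(W_j-\frac\theta DI_d\Big)v .$$
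Substituting these formulas into $BG=\sum_ia_i\beta_iO_iW_iG$, we obtain
$$\Phi BG=g\,\overline G\,\Phi v+\sum_ia_i'\,\Phi O_i\dot W_iG+\sum_ia_i''\,\Phi O_i\dot W_iv+o(1)$$
with bounded deterministic $a_i'$ and $a_i''$. It suffices to show that
$$H=\sum_ia_i'\,\Phi O_i\dot W_iG$$
is diffuse and $\overline H\to0$, since the other sum is the special case $G=v$.

Let $f_i=\langle x_i,G\rangle$, and let $\mathbb E_i$ integrate out $x_i$. Then $\dot W_iG=x_if_i-\mathbb E_i[x_if_i]$. Split $f_i$ according to whether $Df_i^2\le L$ or $Df_i^2>L$, and write $H=H'+H''$ accordingly. Conditionally on $(x_j)_{j\notin J}$, both parts are sums of martingale differences in decreasing order of $i$, because $O_i$ involves only larger indices. Hence $|H'|\le C$ and
$$|H''|^2\le C\,\mathbb E\big[D\langle x,G\rangle^2\mathbf 1\{D\langle x,G\rangle^2>L\}\big]. \tag{A.5}$$

Fix $u$ with $\|u\|\le1$. The martingale differences $\delta_i$ of $\langle u,H'\rangle$ satisfy $\delta_i^2\le CL/D$ and
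$$\mathbb E_i\delta_i^2\le\frac{CL}D\,\mathbb E_i\langle O_i^\top\Phi^\top u,x_i\rangle^2\le\frac{CL}{D^2}.$$
Rosenthal's inequality for martingales (Hall and Heyde, 1980, Theorem 2.12) therefore gives
$$\mathbb E\langle u,H'\rangle^4\le C\,\mathbb E\Big(\sum_i\mathbb E_i\delta_i^2\Big)^2+C\sum_i\mathbb E\delta_i^4\le\frac{CL^2}{D^2}.$$
This implies $\overline{H'}\to0$ and the second condition in (2.4). Applied conditionally on $x$ with $u=x$, it also implies the first. So $H'$ is diffuse for every $L$. By (A.5), $\limsup|H''|\to0$ as $L\to\infty$, and closure under approximation completes the proof. ∎

Call a family $F$ *diffuse* if it is regular and $F^{I_n}$ is diffuse for every sequence of sets $I_n\subseteq[N]$. Define $m_0^I=0$ and
$$m_i^I=m_{i-1}^I+\mathbf 1\{i\in I\}\frac\theta D\big(\beta_i(2-\beta_i)\gamma_i+\beta_i(1-\beta_i)m_{i-1}^I\big).$$
These numbers are bounded and change by at most $C\,\#K/D$ when $K$ is removed from $I$. The recursion for $I=[N]$ is an Euler scheme, so $m_N^{[N]}\to m(\theta)$.

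**Lemma A.5.** *Let $F$ be a diffuse family. For all sequences $I=I_n$ and $i=i_n$, the vector $Z_i^I$ is diffuse and*
$$\overline{Z_i^I}=m_i^I\,\overline{F^I}+o(1).$$
*In particular, $\mathcal TF$ is a diffuse family.*

*Proof.* Choose the partition so that $i$ is an endpoint, and consider a term (A.3). Repeated use of Lemma A.4 with $\Phi=I_d$ shows that $B_w\cdots B_2v$ is diffuse, with $\overline{B_w\cdots B_2v}=g_w\cdots g_2+o(1)$. Apply the lemma once more with $\Phi=B_w\cdots B_2$ and $G=F^{I'}$. It follows that the term is diffuse and
$$\overline{B_w\cdots B_1F^{I'}}=g_w\cdots g_1\overline{F^{I'}}+o(1).$$

Hence $\widetilde Z_i^I$ is diffuse and $\overline{\widetilde Z_i^I}=\widetilde z_i^I+o(1)$. Here $\widetilde z$ solves the recursion for $\widetilde Z$ with each $W_j$ replaced by $\theta/D$ and each $F^{I'}$ replaced by $\overline{F^{I'}}$.

Let $e_j$ be the largest absolute value of $\widetilde z_j^{I'}-m_j^{I'}\overline{F^{I'}}$ over all $I'$. Removing one interval from $I'$ changes $m_j^{I'}$ by $O(\varepsilon)$ and $\overline{F^{I'}}$ by $O(\sqrt\varepsilon)$. Comparing the two scalar recursions gives
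$$e_j\le(1+C/D)e_{j-1}+C\sqrt\varepsilon/D,$$
so $e_j\le C\sqrt\varepsilon$ with $C$ independent of $\varepsilon$. Now use Lemma A.3(a) and let $\varepsilon\to0$. The regularity of $\mathcal TF$ is Lemma A.2. ∎

### A.4. Proof of Theorem 2.6

**Step 1: the noise does not grow.** Let $F$ be regular, and suppose that
$$|(S-I_d)F^{[N]}|+\max_i|(S-I_d)Z_i^{[N]}|\to0. \tag{A.6}$$
By Lemma A.2, uniformly in $i$,
$$\frac{Y_i^{[N]}}{2-\beta_i}=\gamma_iF^{[N]}+Z_{i-1}^{[N]}+O(D^{-1/2}).$$
Hence (A.1) gives
$$|Z_i^{[N]}|^2\le\Big(1+\frac{\beta_i^2}D\Big)|Z_{i-1}^{[N]}|^2+\frac{\beta_i(2-\beta_i)\gamma_i^2\,|F^{[N]}|^2+o(1)}D .$$
Iterating produces a Riemann sum for the first integral in Lemma 2.3(b). Therefore
$$|(\mathcal TF)^{[N]}|^2\le|F^{[N]}|^2+o(1). \tag{A.7}$$

**Step 2: proof of (a).** Call a sequence $Y$ of random $d\times d$ matrices *tame* if $\limsup|Y-Y'|$ can be made arbitrarily small by sequences $Y'$ whose spectral norms are almost surely bounded uniformly in $n$. For such $Y'$,
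$$|(S-I_d)Y'|\le C\big(\|A_1\|_F/\sqrt d+\|A_2\|\big)\to0.$$
Thus $|(S-I_d)Y|\to0$ for every tame $Y$.

Suppose that $F$ is regular and that $F^{I_n}$ is tame for every sequence $I_n$. By Lemma A.3, every sequence $Z_{i_n}^{I_n}$ is tame. Hence (A.6) holds, and $\mathcal TF$ has the same two properties as $F$. Starting from $F=I_d$ and applying (A.7) $\ell$ times proves (a).

**Step 3: proof of (b).** The sweep is linear and acts by left multiplications, so $R_\ell v=(\mathcal T^\ell v)^{[N]}$. The constant family $v$ is diffuse. By Lemma A.5, $G_\ell$ is diffuse and $\overline{G_\ell}\to1$.

The family $F=\mathcal Tv-mv$ is diffuse and satisfies $\overline{F^{[N]}}\to0$. By Lemma A.5 the same holds for every $\mathcal T^jF$. By Lemma A.5 and (A.4), each of these families satisfies (A.6). Therefore (A.7) yields
$$|G_{\ell+1}-G_\ell|=m^{-\ell-1}|(\mathcal T^\ell F)^{[N]}|\le m^{-\ell-1}|F^{[N]}|+o(1).\qquad∎$$

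## Appendix B. Proofs of Section 3

**Proof of Theorem 3.2.** We use the following fact twice. If conditional probabilities tend to one along every deterministic sequence of conditioning values taken from given sets, then they tend to one uniformly on those sets.

**Step 1: reduction to i.i.d. angles.** Let $\tau$ be the $(k+1)$-th largest norm. Given $\tau=t$, the angles $\Theta_1,\dots,\Theta_k$ are i.i.d. with the law of $\Theta_t$. By Chebyshev's inequality for uniform order statistics, $\tau$ lies with probability tending to one in the set
$$\{t:\ |n\mathbb P(\|X\|>t)/k-1|\le k^{-1/4}\}.$$
Every sequence taken from these sets is admissible. We may therefore assume that the angles are i.i.d. copies of $\Theta_{t_n}$ for a deterministic admissible sequence.

Write $\mu$ and $\Sigma'$ for their mean and covariance matrix. By (G2) and (G3), $\lambda\asymp1/d$ and
$$1-\|\mu\|^2=\operatorname{tr}\Sigma'=d\lambda\,\big(1+o(1/\log d)\big).$$

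**Step 2: no overestimation.** Given the first two groups, the $y_i$ are i.i.d. copies of a centered vector $y$ with covariance matrix $\Lambda_r=d\,\Sigma'/\widehat\sigma^2$. We have $\mathbb P(\|\widehat\mu-\mu\|>d^{-1/4})\le\sqrt d/M$. A union bound over $r$ shows that, with probability tending to one,
$$\max_r\|\Lambda_r-\Sigma/\lambda\|\le1/\log d . \tag{B.1}$$

Let $\Pi_\ell$ be the orthogonal projection onto $\widehat U_{r,\ell}$. The bound in (B.1) implies $\operatorname{tr}(\Pi_\ell\Lambda_r)\le2d_{r,\ell}$ for large $n$. Put
$$Q_{r,\ell}(u)=\mathbb E_y\min\{\langle y,u\rangle^2,\ell\},$$
where $\mathbb E_y$ integrates over $y$ only.

The function $z\mapsto\min\{z^2,\ell\}$ is $2\sqrt\ell$-Lipschitz. By symmetrization and contraction (Boucheron, Lugosi and Massart, 2013, Chapter 11), the conditional expectation of the supremum of $\pm(\widehat Q_{r,\ell}-Q_{r,\ell})$ over unit vectors in $\widehat U_{r,\ell}$ is, for either sign, at most
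$$4\sqrt\ell\,\sqrt{\operatorname{tr}(\Pi_\ell\Lambda_r)/M}\le4\sqrt2/\ell .$$
Changing one $y_i$ changes the supremum by at most $\ell/M$. By the bounded differences inequality, the supremum exceeds its mean by $1/\ell$ with probability at most $\exp(-2M/\ell^4)$. Thus, with probability tending to one,
$$|\widehat Q_{r,\ell}(u)-Q_{r,\ell}(u)|\le7/\ell\quad\text{for all }r,\ell\text{ and all unit vectors }u\in\widehat U_{r,\ell}. \tag{B.2}$$

Since $Q_{r,\ell}(u)\le u^\top\Lambda_ru$ and $\ell\le\log d$, (B.1) and (B.2) imply
$$\widehat Q_{r,\ell}(u)-1-8/\ell\le(\lambda_1/\lambda-1)\,\|V^\top u\|^2 . \tag{B.3}$$
The right side is zero if $p^*=0$. Every subspace of dimension greater than $p^*$ contains a unit vector with $V^\top u=0$. Hence $\mathbb P(\widehat p_n\le p^*)\to1$.

It remains to prove that, if $p^\circ\ge1$,
$$\mathbb P\big(\operatorname{TVC}(p^\circ)>\delta_n\big)\to1\quad\text{for every sequence }\delta_n\to0. \tag{B.4}$$
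Indeed, (B.4) gives (a) and (b), and together with (B.3) it gives (c).

**Step 3: the training vectors satisfy Model U.** For fixed $r$ we have $D/N\to c_r=c(r+1)/(r-3)$. Fix $r$ so large that $\xi_{p^\circ}>1+\vartheta(c_r)$.

We have $\mathbb E\|\widehat\mu-\mu\|^2=O(1/d)$ and $\mathbb E\|V^\top(\widehat\mu-\mu)\|^2=O(1/d^2)$. Hence the conditions
$$\|\widehat\mu-\mu\|^2\le K/d,\qquad\|V^\top(\widehat\mu-\mu)\|\le d^{-3/4} \tag{B.5}$$
hold with probability at least $1-C/K-o(1)$. As $K$ is arbitrary, we may condition on the first group and treat $\widehat\mu$ as a deterministic sequence satisfying (B.5). Then $\widehat\sigma$ is bounded away from zero and $\|\Lambda_r-\Sigma/\lambda\|\to0$.

For a generic angle $\Theta_{t_n}$,
$$\|\Theta_{t_n}-\widehat\mu\|^2=\widehat\sigma^2-2\langle\Theta_{t_n}-\widehat\mu,\widehat\mu\rangle,\qquad\mathbb E\langle\Theta_{t_n}-\widehat\mu,\widehat\mu\rangle^2=O(1/d).$$
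By Chebyshev's inequality, $\mathbb P(\|\widetilde x\|>1)=O(1/d)$. Since $\|\widetilde x\|$ is bounded, the positive semidefinite matrix
$$\Psi=D\,\mathbb E\big[\widetilde x\widetilde x^\top\mathbf 1\{\|\widetilde x\|>1\}\big]$$
has bounded trace. By (G4) and (B.5), $D\langle\widetilde x,v_j\rangle^2$ is uniformly integrable. Hence $v_j^\top\Psi v_j\to0$, and so $\Psi v_j\to0$.

Put $e=\sqrt d\,(\mu-\widehat\mu)/\widehat\sigma$. Then $\|e\|=O(1)$, $V^\top e\to0$, and
$$S=\Lambda_r+ee^\top-\Psi .$$
Thus Model U holds with
$$T=1/c_r,\qquad A_1=\Sigma/\lambda-I_d+ee^\top-\Psi,\qquad A_2=\Lambda_r-\Sigma/\lambda.$$
Each $v_j$ with $j\le p^\circ$ is a spike of height $\theta_j=\xi_j-1>\vartheta(1/T)$.

**Step 4: the trained subspace contains diffuse vectors.** Let $m_j=m(\theta_j)>1$ and $G_{\ell,j}=m_j^{-\ell}R_\ell v_j$. By the definition of $\widehat U_{r,\ell}$,
$$\|(I_d-\Pi_\ell)R_\ell\|^2\le\|R_\ell\|_F^2/d_{r,\ell}.$$
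Theorem 2.6 therefore gives, for fixed $\ell'\le\ell$,
$$\limsup|\Pi_\ell G_{\ell,j}-G_{\ell',j}|\le C\big(\ell^{3/2}m_j^{-\ell}+m_j^{-\ell'}\big),$$
where $C$ does not depend on $\ell$ or $\ell'$.

Choose $\ell_n\to\infty$ with $\ell_n\le\log d$ so slowly that $H_j=\Pi_{\ell_n}G_{\ell_n,j}$ satisfies
$$\limsup|H_j-G_{\ell',j}|\le Cm_j^{-\ell'}\quad\text{for every }\ell'\text{ and every }j\le p^\circ .$$
This choice depends on the model, which is harmless because the criterion maximizes over $\ell$. By closure under approximation, $H_j$ is diffuse relative to $v_j$, and $\overline{H_j}\to1$.

**Step 5: these vectors pass the validation.** Let $H=(H_1,\dots,H_{p^\circ})$, so that $\|H\|=O_{\mathbb P}(1)$. By (2.4) and by (A.4) with $A=\Lambda_r-I_d$, we have in probability
$$\langle v_i,H_j\rangle\to\mathbf 1\{i=j\},\qquad H^\top(\Lambda_r-I_d)H\to\operatorname{diag}(\theta_1,\dots,\theta_{p^\circ}). \tag{B.6}$$
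In particular, with probability tending to one, $\|Ha\|\ge1/2$ for all unit vectors $a$. The range $E$ of $H$ is then a $p^\circ$-dimensional subspace of $\widehat U_{r,\ell_n}$.

By (A.4) with $A=\Psi$,
$$D\,\mathbb E\langle\widetilde x-x,H_j\rangle^2=\mathbb E\langle H_j,\Psi H_j\rangle\to0 .$$
So the first condition in (2.4) holds for $H_j$ with $\widetilde x$ in place of $x$. The vector $y$ is distributed as $\sqrt{D/2}$ times the difference of two independent copies of $\widetilde x$. Consequently,
$$\eta_n:=\mathbb E_y\big[4\|H^\top y\|^2\,\mathbf 1\{4\|H^\top y\|^2>\ell_n\}\big]\to0\quad\text{in probability}.$$

Every unit vector in $E$ has the form $u=Ha/\|Ha\|$ with $\|a\|=1$, and then $\langle y,u\rangle^2\le4\|H^\top y\|^2$. By (B.6), with probability tending to one, all such $u$ satisfy
$$Q_{r,\ell_n}(u)\ge u^\top\Lambda_ru-\eta_n\ge1+\frac{\theta_{p^\circ}}{2\|H\|^2}-\eta_n .$$
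Together with (B.2), this gives
$$\operatorname{TVC}(p^\circ)\ge\frac{\theta_{p^\circ}}{2\|H\|^2}-\eta_n-\frac{15}{\ell_n},$$
and (B.4) follows. ∎

## Appendix C. Proofs of Section 4

**Proof of Theorem 4.1.** Fix $\varepsilon>0$ and put $u_n=n/((1+\varepsilon)k)$. Let $\|X\|$ be standard Pareto. Given $\|X\|\le u_n$, let the angle be uniform on the sphere. Given $\|X\|>u_n$, let the angle have a law $P$ that does not depend on the radius. Then $P$ is the angular measure. Every admissible sequence eventually exceeds $u_n$, so (G1) and (G3) hold.

(a) Let $\theta=\xi-1$, and choose $\varepsilon$ with $\theta^2<c/(1+2\varepsilon)$. Let $P_0$ be the uniform distribution. For a unit vector $v$, let $P_v$ be the law of $g/\|g\|$ with $g\sim\mathcal N(0,I_d+\theta vv^\top)$. By Example 2.2(a) and a rotation, $P_0$ and every sequence $P_{v_n}$ satisfy Model G, with $p^*=0$ and with $p^*=1$, $\xi_1=\xi$, respectively.

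Suppose that an estimator is consistent in all these instances. It is then consistent uniformly in $v$, and hence also when $v$ is drawn uniformly from the sphere. With probability tending to one, at most $k'=\lceil(1+2\varepsilon)k\rceil$ radii exceed $u_n$. On that event the sample can be generated from $k'$ Gaussian vectors and independent randomness. We thus obtain a test between $\mathcal N(0,I_d)^{\otimes k'}$ and the uniform mixture of $\mathcal N(0,I_d+\theta vv^\top)^{\otimes k'}$ whose two error probabilities tend to zero.

The likelihood ratio of these two laws is a function of the sample covariance eigenvalues. By Onatski, Moreira and Hallin (2013, Theorem 7) and Le Cam's first lemma, the two laws of the eigenvalues are mutually contiguous when $\theta^2<\lim d/k'$. So no such test exists.

(b) Let $P_0$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$. Let $P_1$ give the points $\pm e_1$ relative weight $\xi$ and all other points relative weight $1$. Both laws satisfy (G2), with $p^*=0$ and with $p^*=1$, $\xi_1=\xi$, respectively. Their chi-square divergence is
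$$\frac{d(\xi^2+d-1)}{(d-1+\xi)^2}-1=O(1/d).$$
Under the first model, the likelihood ratio of the full sample therefore has second moment
$$\Big(1+\frac{(1+\varepsilon)k}n\,O(1/d)\Big)^n=O(1).$$
By the Cauchy–Schwarz inequality, the event that an estimator is nonzero cannot have probability tending to zero under the first model and to one under the second. ∎
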